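# Minimax optimal interpolation of noisy data by suitably initialized wide fully complex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the poles of the complex tanh function can regularize gradient training. We consider a fully complex network with one hidden layer and a linear output, trained on $J$ noisy samples whose inputs have a bounded density in the unit ball of $\mathbb C^M$. The width is a large power of $J$, the neurons are initialized randomly in cancelling pairs, and the signal amplitude and learning rate are small. We prove that, with high probability, Wirtinger gradient descent avoids the poles and converges linearly to zero training error. At a new input, the limit agrees approximately with a ridge regression whose penalties are generated by the poles and follow independent Lévy laws. For bounded targets of Sobolev smoothness $\alpha$, a suitable amplitude gives the clipped prediction the minimax risk $J^{-\alpha/(\alpha+M)}$. Circular Gaussian hidden weights suffice for $\alpha\le M$. For $\alpha>M$, we use the augmented network with additional neurons whose law depends on $\alpha$ and $J$. If the circular Gaussian hidden layer is frozen, the risk under Gaussian noise is at least of order $1/\log J$.

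**Keywords:** Complex-valued neural networks; Augmented algorithm; Wirtinger calculus; Convergence; Benign overfitting; Minimax rate

## 1. Introduction

By Liouville's theorem, a nonconstant activation function of a complex-valued neural network (CVNN) cannot be both bounded and entire. Fully complex networks keep analyticity and accept singularities, the standard example being tanh (Kim & Adali, 2003). Convergence theory has treated these singularities as a hazard to be excluded. Xu, Zhang, and Mandic (2015) proved that the augmented fully complex nonlinear gradient descent (AFCNGD) algorithm drives the gradient to zero, assuming that the weights stay bounded and that the neurons operate in a disc without poles. Liu (2021) excluded spurious local minima for quadratic activations. These results leave open whether training a network with poles fits the data, and how well the trained network predicts.

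The second question is difficult for real networks too. When noisy data are fitted exactly in a fixed dimension, the Laplace kernel and the neural tangent kernels of ReLU networks are inconsistent (Rakhlin & Zhai, 2019; Haas, Holzmüller, von Luxburg, & Steinwart, 2023). Interpolating local smoothers can be minimax optimal (Belkin, Rakhlin, & Tsybakov, 2019; Chhor, Sigalla, & Tsybakov, 2022), and certain infinitely wide and deep networks are consistent classifiers (Radhakrishnan, Belkin, & Uhler, 2022). The closest work is that of Haas et al. (2023). They obtain optimal rates up to a factor $\log^2J$ by adding a narrow spike to a kernel, and realize such kernels at infinite width by adding a rapid oscillation, dependent on the sample size, to the activation function.

The purpose of this paper is to show that a fully complex network can reach the optimal rate with its usual activation function, at finite width, by the AFCNGD iteration run to convergence. All results concern one hidden layer, a linear output, a large polynomial width, the paired initialization and amplitude scaling of Section 3, and inputs with bounded density and support. The contributions are the following.

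- With high probability, the algorithm converges linearly to zero error. Boundedness of the weights and avoidance of the poles are conclusions of the theorem.
- The limit is identified. Each training sample receives its own ridge penalty from the neurons whose poles lie nearest to it, and these penalties are asymptotically independent Lévy variables.
- For every smoothness $\alpha>0$, with the initialization chosen according to $\alpha$, the clipped prediction of the interpolating network attains the minimax rate without a logarithmic loss. For $\alpha\le M$ only one scalar is tuned, and the result also holds without augmentation.
- Training the hidden layer is essential. With the circular Gaussian hidden weights frozen and Gaussian noise, the risk is at least $c/\log J$.

Several ideas are borrowed. A diagonal part of a kernel matrix is known to act as a ridge penalty (Bartlett, Montanari, & Rakhlin, 2021), and Hu, Li, and Yu (2020) create one by adding a trainable variable for each sample. Our linearization follows the lazy training argument of Chizat, Oyallon, and Bach (2019), including the use of cancelling pairs. The statistical analysis uses effective dimensions (Caponnetto & De Vito, 2007) and ridge function decompositions (Sonoda & Murata, 2017).

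Section 2 collects estimates near the poles, and Section 3 describes the algorithm. Convergence is proved in Section 4 and the risk bounds in Section 5. Section 6 concludes the paper.

## 2. Preliminaries

### 2.1. Notations

Conjugate, transpose and conjugate transpose are written $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$. Put $m=2M$ and identify $\mathbb C^M$ with $\mathbb R^m$, with real inner product $\boldsymbol\xi\cdot\mathbf z$ and closed unit ball $\mathbb B$. The Fourier transform of $f$ is $\hat f$, and $\|f\|_\alpha$ is its norm in the Sobolev space $H^\alpha(\mathbb R^m)$. Operators carry the operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

Positive constants $c,C$ may depend on the fixed quantities introduced below: $M$, $\sigma$, $p$, $\alpha$ and the bound on the input density. The sample size $J$ is always sufficiently large in terms of these quantities.

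### 2.2. Wirtinger calculus at the poles

Let $g=\tanh$. Its poles form the set $\mathcal P=i\pi(\mathbb Z+\frac12)$, and each is simple with residue one. Put $\delta(s)=\min\{1,\operatorname{dist}(s,\mathcal P)\}$. Then

$$|g^{(l)}|\le C_l\,\delta^{-l-1}\quad(l\ge0),\qquad |g^{(l)}|=\delta^{-l-1}(1+O(\delta))\quad(l=0,1).\tag{1}$$

As a distribution, $\partial g/\partial s^*$ is $\pi$ times the sum of the unit masses at the poles.

Fix a smooth real radial function $\phi$, supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,m$. For $0<\rho<1/2$ put $\phi_\rho=\rho^{-2}\phi(\cdot/\rho)$ and $g_\rho=g*\phi_\rho$. The mean value property and (1) give

$$g_\rho=g\ \text{ where }\delta>\rho,\qquad |\nabla^lg_\rho|\le C_l\max\{\delta,\rho\}^{-l-1},\qquad \frac{\partial g_\rho}{\partial s^*}=\pi\sum_{\zeta\in\mathcal P}\phi_\rho(s-\zeta).\tag{2}$$

The functions $g_\rho$ are used only in the analysis.

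### 2.3. Gaussian weights near the poles

For an input $\mathbf z$, put $\mathbf x=(\mathbf z^T,\mathbf z^H,1)^T$ in the *augmented* network and $\mathbf x=(\mathbf z^T,1)^T$ in the *standard* network. Let $\gamma$ be the law of a vector $\boldsymbol\omega$ with independent circular Gaussian entries of fixed variance $\sigma^2>0$. Define

$$q(\mathbf z)=\frac1{\sigma^2\|\mathbf x\|^2}\sum_{\zeta\in\mathcal P}e^{-|\zeta|^2/(\sigma^2\|\mathbf x\|^2)},\qquad \kappa(\mathbf z)=\frac\pi2\|\mathbf x\|^2q(\mathbf z)^2 .$$

Both functions are bounded above and away from zero for $\|\mathbf z\|\le2$.

Let $\|\mathbf z\|,\|\mathbf z'\|\le2$, $\Delta=\|\mathbf z-\mathbf z'\|$, $s=\boldsymbol\omega^T\mathbf x$ and $s'=\boldsymbol\omega^T\mathbf x'$. Integrating the Gaussian density over discs around the poles gives, for $0<u\le1$,

$$\mathbb P(\delta(s)\le u)=q(\mathbf z)u^2(1+O(u)),\qquad \mathbb E\big[\|\boldsymbol\omega\|^l\,1_{\delta(s)\le u}\big]\le C_lu^2.\tag{3}$$

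Given $s$, the variable $s'$ is complex Gaussian with variance $\sigma^2\operatorname{dist}(\mathbf x',\mathbb C\mathbf x)^2$. This lies between $c\Delta^2$ and $C$, because both vectors have last entry one. Hence

$$\mathbb P(\delta(s')\le u\mid s)\le Cu^2/\Delta^2.\tag{4}$$

## 3. Learning algorithm and initialization

The network output and the error function are

$$y(\mathbf z;\mathbf w)=\sum_na_n\,g(\boldsymbol\omega_n^T\mathbf x),\qquad E(\mathbf w)=\sum_{j=1}^J|e_j|^2,\qquad e_j=y(\mathbf z_j;\mathbf w)-d_j,$$

where $\mathbf w$ collects all the weights. In the augmented network, $\boldsymbol\omega^T\mathbf x=\mathbf u^T\mathbf z+\mathbf v^T\mathbf z^*+b$.

There are $N+N_1$ independently initialized pairs of hidden neurons. The two neurons of a pair start with the same $\boldsymbol\omega$ and with output weights $+1$ and $-1$, so the initial output is zero. They are then trained separately. In the first $N$ pairs, $\boldsymbol\omega$ has law $\gamma$.

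The other $N_1\ge0$ pairs are optional and require the augmented network. They have a common law $\gamma_1$ under which $\mathbf v=\mathbf u^*$ and $b$ is real. We call them *real neurons*, since their initial net inputs are real.

For a parameter $\lambda\ge0$, the update rule is

$$\begin{aligned}a_n^{k+1}&=a_n^k-\eta\sum_{j=1}^Je_j^k\,g\big((\boldsymbol\omega_n^k)^T\mathbf x_j\big)^*,\\ \boldsymbol\omega_n^{k+1}&=\boldsymbol\omega_n^k-\eta A^2\sum_{j=1}^Je_j^k\Big(a_n^k\,g'\big((\boldsymbol\omega_n^k)^T\mathbf x_j\big)\mathbf x_j\Big)^*,\qquad A=\sqrt{\lambda/N}.\end{aligned}\tag{5}$$

For $\lambda>0$, this is the AFCNGD rule $\mathbf w^{k+1}=\mathbf w^k-\eta\nabla_{\mathbf w^*}E$ of Xu et al. (2015) after a change of amplitude. One multiplies the desired outputs and the initial output weights by $A$, runs that rule, and divides the output by $A$. There is no penalty term and no early stopping.

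For $\lambda=0$ the hidden layer is frozen. The limit is then the minimum norm solution of the fully complex extreme learning machine (Li, Huang, Saratchandran, & Sundararajan, 2005).

## 4. Convergence analysis

We make the following assumptions.

**(A1)** The pairs $(\mathbf z_j,d_j)$, $0\le j\le J$, are independent and identically distributed. The input law $\mu$ has a bounded density supported in $\mathbb B$. Moreover $d_j=f(\mathbf z_j)+\varepsilon_j$, with $|f|\le1$, $\mathbb E[\varepsilon_j|\mathbf z_j]=0$ and $\mathbb E[|\varepsilon_j|^2|\mathbf z_j]\le1$. The pair with index $0$ is a test sample and is not used in training.

**(A2)** The weights are initialized as in Section 3, independently of the data, with $J^{800}\le N\le J^p$ for a fixed $p$, and $N_1\le J^2N$.

**(A3)** $0\le\lambda\le J$ and $0<\eta\le N^{-11/10}$.

**Remark 4.1.** None of these assumptions concerns the trajectory. The exponent $800$ has not been optimized. It is independent of the dimension and of the target.

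Put $r=J^{-30}$, $R=N^{1/100}\ge J^8$ and $\nu=\gamma+(N_1/N)\gamma_1$. Define the kernel

$$K(\mathbf z,\mathbf z')=\int g_r(\boldsymbol\omega^T\mathbf x)\,g_r(\boldsymbol\omega^T\mathbf x')^*\,d\nu(\boldsymbol\omega).$$

By (2) and (3), $K(\mathbf z,\mathbf z)\le C\log J+N_1/N$. The reproducing kernel Hilbert space $\mathcal H$ of $K$ consists of the functions

$$F(\mathbf z)=\int\psi(\boldsymbol\omega)g_r(\boldsymbol\omega^T\mathbf x)\,d\nu(\boldsymbol\omega),\qquad\mathbf z\in\mathbb B,$$

and $\|F\|_{\mathcal H}$ is the least possible value of $\|\psi\|_{L^2(\nu)}$.

From now on $n$ indexes pairs, $s_{nj}=(\boldsymbol\omega_n^0)^T\mathbf x_j$ and $\delta_{nj}=\delta(s_{nj})$. For $0\le j\le J$ put

$$U_j=\frac1N\sum_n|g(s_{nj})|^2-K(\mathbf z_j,\mathbf z_j),\qquad S_j=\frac1{N^2}\sum_n|g'(s_{nj})|^2,\qquad \Lambda_j=U_j+\lambda\|\mathbf x_j\|^2S_j .$$

**Lemma 4.1.** *Under* (A1) *and* (A2), *with probability at least $1-CJ^{-2}$, the following hold for all $n$ and all distinct $i,j\in\{0,\dots,J\}$:*

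$$\delta_{nj}\ge\frac1{R\sqrt N},\qquad\sum_n\delta_{nj}^{-2}\le RN,\qquad\sum_n(\delta_{ni}\delta_{nj})^{-2}\le N^{3/2},\tag{6}$$

$$\Big|\frac1N\sum_ng(s_{ni})g(s_{nj})^*-K(\mathbf z_i,\mathbf z_j)\Big|\le J^{-8},\tag{7}$$

$$c\log N\le U_j\le C(\log N+S_j).\tag{8}$$

**Proof.** Except with probability $CJ^{-2}$, the inputs are at mutual distance at least $J^{-2}$. Condition on such inputs, and note that real neurons have $\delta_{nj}=1$.

By (3), the first bound in (6) fails with probability at most $CJ/R^2$. The sum of the terms $\delta_{nj}^{-2}$ that satisfy this bound has mean at most $CN\log N+J^2N$, so Markov's inequality gives the second bound. By (3) and (4),

$$\mathbb E(\delta_{ni}\delta_{nj})^{-3/2}\le CJ^4.$$

Thus $\sum_n(\delta_{ni}\delta_{nj})^{-3/2}\le RN$ for all $i\ne j$, except with probability $CJ^6/R$. The third sum in (6) is then at most $(RN)^{4/3}\le N^{3/2}$.

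By (2) and Hölder's inequality, replacing $g$ by $g_r$ in (7) changes the normalized sum by at most $C(J^4)^{2/3}r^{2/3}\le CJ^{-17}$ in mean. After this replacement, it has mean $K(\mathbf z_i,\mathbf z_j)$ and variance at most $Cr^{-4}/N$. The inequalities of Markov and Chebyshev, with a union bound, give (7).

In (8), the real neurons contribute $O(1)$ to $U_j$, by Chebyshev's inequality. Among the Gaussian neurons, first keep only those with $\delta_{nj}\ge N^{-1/4}$. Their contribution to $N^{-1}\sum_n|g(s_{nj})|^2$ has variance at most $CN^{-1/2}$, and by (1)–(3) it has mean at least

$$\mathbb E_\gamma|g_r(\boldsymbol\omega^T\mathbf x_j)|^2+c\log(rN^{1/4})-C.$$

This proves the lower bound.

For the upper bound, the Gaussian terms $N^{-1}|g(s_{nj})|^21_{\delta_{nj}\ge N^{-1/2}}$ are independent, bounded by $C$, and have total mean at most $C\log N$. By Chernoff's bound, their sum is $O(\log N)$ except with probability $1/N$. Each remaining term is at most $CN^{-2}|g'(s_{nj})|^2$ by (1). □

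The next lemma describes the effect of the double poles of $g'$.

**Lemma 4.2.** *Assume* (A1) *and* (A2). *On an enlarged probability space there are independent standard real Gaussian variables $G_1,\dots,G_J$, independent of the data, such that with probability at least $1-CJ^{-2}$,*

$$\|\mathbf x_j\|^2S_j=\frac{\kappa(\mathbf z_j)}{G_j^2}\big(1+O(J^{-1})\big),\qquad G_j^2\le8\log J\qquad(1\le j\le J).\tag{9}$$

*They are constructed from the training inputs, the initial weights and independent auxiliary randomness.*

**Proof.** Condition on training inputs at mutual distance at least $J^{-2}$. For other inputs, choose the $G_j$ independently of everything else.

For $n\le N$, let $F_j$ be the distribution function of $\delta_{nj}$ and put $t_{nj}=NF_j(\delta_{nj})$. On $[0,R]$, this variable has density $1/N$. Assign to the $n$th pair the point set $\{(j,t_{nj}):t_{nj}\le R\}$. By (3) and (4), the expected number of pairs of distinct points in this set is at most $CJ^6R^2/N^2$. Its law is therefore within $CJ^6R^2/N^2$, in total variation, of a Poisson process of intensity $1/N$ on $\{1,\dots,J\}\times[0,R]$.

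Superpose these $N$ independent sets. Except with probability $CJ^6R^2/N$, the result can be coupled to coincide with the restrictions to $[0,R]$ of $J$ independent unit Poisson processes $\Pi_j$ on $(0,\infty)$. For $u>0$,

$$\mathbb E\exp\Big(-u\sum_{t\in\Pi_j}t^{-2}\Big)=\exp\Big(-\int_0^\infty(1-e^{-u/t^2})\,dt\Big)=e^{-\sqrt{\pi u}}.$$

This is the Laplace transform of $\pi/(2G^2)$ for a standard Gaussian $G$. We may thus write $\sum_{t\in\Pi_j}t^{-2}=\pi/(2G_j^2)$.

For $t_{nj}\le R$, (1) and (3) give

$$N^{-2}|g'(s_{nj})|^2=q(\mathbf z_j)^2\,t_{nj}^{-2}\big(1+O(N^{-1/3})\big).$$

The remaining terms of $S_j$, including those of the real neurons, have total mean $O(1/R)$. The same holds for the Poisson sum over $t>R$. Both remainders are at most $R^{-1/2}\le J^{-4}$ for all $j$, except with probability $CJR^{-1/2}$. Finally, $\max_jG_j^2\le8\log J$ except with probability $2J^{-3}$, and (9) follows. □

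**Theorem 4.3.** *Let $\{\mathbf w^k\}$ be generated by* (5), *and assume* (A1)–(A3). *With probability at least $1-CJ^{-2}$ the following statements hold.*

(i) *The net inputs at $\mathbf z_0,\dots,\mathbf z_J$ stay uniformly away from the poles, and*

$$E(\mathbf w^k)\le(1-\eta N)^{2k}E(\mathbf w^0),\qquad \mathbf w^k\to\mathbf w^\star,\qquad E(\mathbf w^\star)=0.$$

(ii) *We have $|y(\mathbf z_0;\mathbf w^\star)-f_\Lambda(\mathbf z_0)|\le1/J$, where*

$$f_\Lambda=\arg\min_{F\in\mathcal H}\ \sum_{j=1}^J\frac{|F(\mathbf z_j)-d_j|^2}{\Lambda_j}+\|F\|_{\mathcal H}^2.\tag{10}$$

(iii) *If $\lambda>0$, then*

$$\Lambda_j=\frac{\lambda\,\kappa(\mathbf z_j)}{G_j^2}\Big(1+O\Big(\frac{\log^2J}{\lambda}\Big)\Big),\qquad1\le j\le J.\tag{11}$$

**Proof.** Work on the events of Lemmas 4.1 and 4.2, and assume $\|\mathbf d\|\le J^2$ for $\mathbf d=(d_1,\dots,d_J)^T$. The last condition fails with probability at most $2J^{-3}$. Statement (iii) follows from (8) and (9).

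In the coordinates $\tilde{\mathbf w}=(a_n,\boldsymbol\omega_n/A)$, rule (5) is gradient descent with the single rate $\eta$. If $A=0$, the hidden coordinates are omitted. Let $\mathbf D(\tilde{\mathbf w})$ be the Jacobian of the outputs $y_0,\dots,y_J$ at $\mathbf z_0,\dots,\mathbf z_J$. Its initial entries are bounded by $C\delta_{nj}^{-1}$ for output weights and by $CA\delta_{nj}^{-2}$ for hidden weights. By (6), the squares of all these bounds sum to at most $CR^4N$.

Consider the ball $\|\tilde{\mathbf w}-\tilde{\mathbf w}^0\|\le R^3N^{-1/2}$. In this ball each net input moves by at most

$$CAR^3N^{-1/2}\le R^4/N\le R^5N^{-1/2}\delta_{nj}.$$

So no pole is approached. By (1), each entry of $\mathbf D$ changes by at most $CR^5N^{-1/2}$ times its initial bound. Consequently,

$$\|\mathbf D\|\le CR^2\sqrt N,\qquad\|\mathbf D-\mathbf D^0\|\le CR^7\tag{12}$$

throughout the ball.

Put $\boldsymbol\Theta=\mathbf D^0(\mathbf D^0)^H/(2N)$. Its entries are

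$$\Theta_{ij}=\frac1N\sum_ng(s_{ni})g(s_{nj})^*+\frac{\lambda\,\mathbf x_i^T\mathbf x_j^*}{N^2}\sum_ng'(s_{ni})g'(s_{nj})^*.$$

For $i\ne j$, the second term is $O(JN^{-1/2})$ by (6). With (7), this gives

$$\Theta_{ij}=K(\mathbf z_i,\mathbf z_j)+\Lambda_j1_{i=j}+O(J^{-8}).\tag{13}$$

By (8), (12) and (A3), the eigenvalues of the training block of $\boldsymbol\Theta$ lie in $[1,1/(2\eta N)]$.

Suppose that two consecutive iterates lie in the ball. The mean value theorem in integral form (Xu et al., 2015, Theorem 4.1) expresses the output increment as the average of $\mathbf D$ over the segment, applied to the weight increment. By (12),

$$y_i^{k+1}-y_i^k=-2\eta N\sum_{j=1}^J\Theta_{ij}e_j^k+\tau_i^k,\qquad\|\boldsymbol\tau^k\|\le C\eta R^9\sqrt N\,\|\mathbf e^k\|.\tag{14}$$

Therefore $\|\mathbf e^{k+1}\|\le(1-\eta N)\|\mathbf e^k\|$. As long as this contraction holds, the total length of the steps, including the next one, is at most

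$$CR^2\sqrt N\,\|\mathbf d\|/N<R^3N^{-1/2}.$$

By induction, all iterates stay in the ball and the path has finite length. This proves (i).

Put $\boldsymbol\beta=-2\eta N\sum_k\mathbf e^k$, so that $\|\boldsymbol\beta\|\le2J^2$. Write $\mathbf K=(K(\mathbf z_i,\mathbf z_j))_{i,j\ge1}$, $\mathbf k_0=(K(\mathbf z_0,\mathbf z_j))_{j\ge1}$ and $\boldsymbol\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_J)$. Summing (14) and using (13), we obtain

$$\|\mathbf d-(\mathbf K+\boldsymbol\Lambda)\boldsymbol\beta\|+|y(\mathbf z_0;\mathbf w^\star)-\mathbf k_0^T\boldsymbol\beta|\le CJ^{-5}.$$

Now $\|(\mathbf K+\boldsymbol\Lambda)^{-1}\|\le1$, $\|\mathbf k_0\|\le CJ^{5/2}$ and $f_\Lambda(\mathbf z_0)=\mathbf k_0^T(\mathbf K+\boldsymbol\Lambda)^{-1}\mathbf d$. Statement (ii) follows. □

## 5. Generalization analysis

A simple pole is not square integrable in the plane, so we clip the output at prediction time. Let $[y]$ be the projection of $y$ onto the disc of radius $2$, and define the risk

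$$\mathcal R_J=\mathbb E\,\big|[y(\mathbf z_0;\mathbf w^\star)]-f(\mathbf z_0)\big|^2.$$

The prediction is taken to be zero if it is undefined. No clipping is used in training.

Fix $\alpha>0$ and put $h=J^{-1/(2\alpha+m)}$. The parameters are chosen as follows.

**(A4)** $\lambda=Jh^m=J^{\alpha/(\alpha+M)}$. If $\alpha\le M$, then $N_1=0$ and the network may be standard or augmented. If $\alpha>M$, the network is augmented,

$$N_1=\Big\lceil N\int_1^{3/h}(ht)^{m-2\alpha}\,dt\Big\rceil,$$

and the real neurons start with net input $t(\boldsymbol\theta\cdot\mathbf z-\tau)$. Here $\boldsymbol\theta$ is uniform on the unit sphere, $\tau$ is standard Cauchy, $t$ has density proportional to $t^{m-2\alpha}$ on $[1,3/h]$, and the three are independent.

These choices are compatible with (A2) and (A3). For $\alpha>M$, the part of $\nu$ carried by real neurons is comparable to

$$(ht)^{m-2\alpha}\,dt\,d\boldsymbol\theta\,\frac{d\tau}{1+\tau^2}.\tag{15}$$

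### 5.1. Approximation and effective dimension

**Lemma 5.1.** (i) *If $F\in L^2(\mathbb R^m)$ and $\hat F$ is supported in $\|\boldsymbol\xi\|\le J$, then $\|F\|_{\mathcal H}\le C\|F\|_M$, for either network and any $N_1$.*

(ii) *Under* (A4), *if $\|f\|_\alpha\le1$, there is $f_h\in\mathcal H$ with*

$$\|f-f_h\|^2_{L^2(\mu)}+h^m\|f_h\|^2_{\mathcal H}\le Ch^{2\alpha}.$$

**Proof.** (i) Write $\boldsymbol\omega^T\mathbf x=L\mathbf z+b$, where $L:\mathbb R^m\to\mathbb R^2$ is real linear. Let $\gamma_0$ be the law of $L$ under $\gamma$, conditioned on both singular values lying in $[1/2,1]$. This event has positive probability.

Consider the image of $\gamma_0\times d\mathbf t$, $\mathbf t\in\mathbb R^2$, under $(L,\mathbf t)\mapsto L^T\mathbf t$. It is locally finite, homogeneous of degree two, and invariant under the unitary group, which acts transitively on spheres. It therefore equals $c\|\boldsymbol\xi\|^{2-m}d\boldsymbol\xi$. Fourier inversion and Plancherel's theorem give

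$$F(\mathbf z)=\int F_L(L\mathbf z)\,d\gamma_0(L),\qquad\hat F_L(\mathbf t)=c'\|L^T\mathbf t\|^{m-2}\hat F(L^T\mathbf t),$$

$$\int\|F_L\|_{H^1(\mathbb R^2)}^2\,d\gamma_0\le C\int(1+\|\boldsymbol\xi\|^2)\|\boldsymbol\xi\|^{m-2}|\hat F|^2\,d\boldsymbol\xi\le C\|F\|_M^2 .$$

The spectrum of $F_L$ lies in $\|\mathbf t\|\le2J$, where $\hat\phi(r\mathbf t)\ge\hat\phi(0)/2$. Thus $F_L=\tilde F_L*\phi_r$, where $\tilde F_L$ has at most twice the $H^1$ norm of $F_L$.

Let $\chi$ be a smooth cutoff, equal to one on $|s|\le3/2$ and supported in $|s|\le2$. Put $\Psi_L(b)=(\chi\tilde F_L)(i\pi/2-b)$. For $|s|\le1$, integration by parts over the plane and (2) give

$$-\frac1\pi\int\frac{\partial\Psi_L}{\partial b^*}\,g_r(s+b)\,db=\sum_{\zeta\in\mathcal P}\big((\chi\tilde F_L)*\phi_r\big)\Big(s+\frac{i\pi}2-\zeta\Big)=F_L(s).$$

Only $\zeta=i\pi/2$ contributes, since $\pi-1>2+r$. Under $\gamma$, the bias $b$ is independent of $L$, and its density is bounded below on the support of $\Psi_L$. Taking $s=L\mathbf z$ and integrating over $L$ thus represents $F$ with a coefficient of $L^2(\gamma)$ norm at most $C\|F\|_M$.

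(ii) For $\alpha\le M$, restrict $\hat f$ to $\|\boldsymbol\xi\|\le1/h$ and apply (i).

Let $\alpha>M$. Multiplying by a cutoff, we may assume that $f$ is supported in $2\mathbb B$. With $\langle u\rangle=(1+|u|^2)^{1/2}$, we then have

$$\int(|\hat f|^2+|\nabla\hat f|^2)\langle\boldsymbol\xi\rangle^{2\alpha}\,d\boldsymbol\xi\le C.$$

Choose a smooth $\psi\ge0$, supported in $[1,2]$, with $\int\psi(t)\,dt/t=1$. Define

$$\hat f_h(\boldsymbol\xi)=\hat f(\boldsymbol\xi)\int_1^{3/h}\psi\big(t/\langle\boldsymbol\xi\rangle\big)\frac{dt}t .$$

The multiplier lies in $[0,1]$ and equals one for $\|\boldsymbol\xi\|\le1/h$. Hence $\|f-f_h\|_{L^2}\le Ch^\alpha$.

Define $B_{\boldsymbol\theta,t}$ on $\mathbb R$ by

$$\hat B_{\boldsymbol\theta,t}(u)=|u|^{m-1}\hat f(u\boldsymbol\theta)\,\psi\big(t/\langle u\rangle\big)\sinh\frac{\pi u}{2t}.$$

On its support, $\langle u\rangle\le t\le2\langle u\rangle$ and

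$$|\hat B|+|\partial_u\hat B|\le C|u|^{m-1}(|\hat f|+|\nabla\hat f|)(u\boldsymbol\theta).$$

In particular $B$ is integrable, with integral zero, so $B*\tanh(t\,\cdot)$ vanishes at infinity. The derivative of $\tanh(t\,\cdot)$ has Fourier transform proportional to $u/(t\sinh(\pi u/2t))$. Fourier inversion in polar coordinates therefore gives

$$f_h(\mathbf z)=c_m\iiint B_{\boldsymbol\theta,t}(\tau)\tanh\big(t(\boldsymbol\theta\cdot\mathbf z-\tau)\big)\,d\tau\,dt\,d\boldsymbol\theta,$$

where $1\le t\le3/h$ and the complex constant $c_m$ depends only on $m$. Since $g_r=g$ on the real axis, (15) and Plancherel's theorem yield

$$\begin{aligned}\|f_h\|_{\mathcal H}^2&\le C\iiint|B_{\boldsymbol\theta,t}(\tau)|^2(1+\tau^2)(ht)^{2\alpha-m}\,d\tau\,dt\,d\boldsymbol\theta\\&\le Ch^{2\alpha-m}\iint(|\hat f|^2+|\nabla\hat f|^2)(u\boldsymbol\theta)\,|u|^{2m-2}\langle u\rangle^{2\alpha-m+1}\,du\,d\boldsymbol\theta\le Ch^{2\alpha-m}.\qquad\square\end{aligned}$$

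**Lemma 5.2.** *Under* (A1) *and* (A4), *the eigenvalues $\mu_i$ of the integral operator of $K$ on $L^2(\mu)$ satisfy*

$$\sum_i\Big(\frac{\mu_i}{\mu_i+h^m}\Big)^2\le Ch^{-m},\qquad\sum_i\frac{\mu_i}{\mu_i+h^m}\le Ch^{-m}\log J.$$

**Proof.** The $\mu_i$ are the squared singular values of the operator $\mathcal A:L^2(\nu)\to L^2(\mu)$ with kernel $g_r(\boldsymbol\omega^T\mathbf x)$. Cover $\mathbb B$ by $O(h^{-m})$ disjoint cubes of side $h$, and fix an integer $l>\alpha$. Write $\mathcal A=\mathcal A_1+\mathcal A_2+\mathcal A_3$, with the following kernels:

- for $\mathcal A_1$, the $L^2$ projection of $\mathbf z\mapsto g_h(\boldsymbol\omega^T\mathbf x)$, on each cube, onto the polynomials of degree less than $l$;
- for $\mathcal A_2$, the remainder of this projection;
- for $\mathcal A_3$, the function $(g_r-g_h)(\boldsymbol\omega^T\mathbf x)$.

Clearly $\operatorname{rank}\mathcal A_1\le Ch^{-m}$. The Poincaré inequality of order $l$ on each cube gives

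$$\|\mathcal A_2\|_{\rm HS}^2\le Ch^{2l}\sup_{\|\mathbf z\|\le2}\int|\nabla_{\mathbf z}^lg_h(\boldsymbol\omega^T\mathbf x)|^2\,d\nu .$$

By (2) and (3), the Gaussian part of the integral is at most $Ch^{-2l}$. By (15), the real neurons contribute at most $C\int_1^{3/h}t^{2l-1}(ht)^{m-2\alpha}dt\le Ch^{-2l}$. Thus $\|\mathcal A_2\|_{\rm HS}\le C$.

The function $V=g_r-g_h$ vanishes on the real axis and satisfies $|V|\le C\max\{\delta,r\}^{-1}1_{\delta\le h}$. Hence $\|\mathcal A_3\|_{\rm HS}^2\le C\log J$. In the notation of Section 2.3, the kernel of $\mathcal A_3\mathcal A_3^H$ is $K_3=\mathbb E_\gamma[V(s)V(s')^*]$. We claim that

$$|K_3(\mathbf z,\mathbf z')|\le C\min\{(h/\Delta)^{1/2},(h/\Delta)^{m+2}\}.\tag{16}$$

Indeed, (3) and (4) give

$$\mathbb P(\delta(s)\le u,\ \delta(s')\le u')\le C\min\{uu',(uu')^2\Delta^{-2}\}\le C(uu')^{5/4}\Delta^{-1/2}.$$

Dividing by $uu'$ and summing over dyadic $u,u'\le h$ proves the first bound.

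For the second, write $V=\sum_{\zeta\in\mathcal P}V_0(\cdot-\zeta)$. Here $V_0$ is supported in $|s|\le h$, $\|V_0\|_{L^1}\le Ch$, and $\partial V_0/\partial s^*=\pi(\phi_r-\phi_h)$. Every polynomial in $s,s^*$ of degree less than $m$ is the $s^*$-derivative of one of degree at most $m$. By the choice of $\phi$, the function $V_0$ integrates to zero against all such polynomials. A Taylor expansion of the conditional Gaussian density of $s'$ at each pole now gives

$$|\mathbb E[V(s')\mid s]|\le Ch^{m+1}\Delta^{-m-2}.$$

Since $\mathbb E|V(s)|\le Ch$, (16) follows. Integrating its square gives $\|\mathcal A_3\mathcal A_3^H\|_{\rm HS}^2\le Ch^m$.

By Weyl's inequalities for singular values, the two sums in the lemma are at most

$$C\big(\operatorname{rank}\mathcal A_1+h^{-m}\|\mathcal A_2\|_{\rm HS}^2+h^{-2m}\|\mathcal A_3\mathcal A_3^H\|_{\rm HS}^2\big)$$

and $\operatorname{rank}\mathcal A_1+h^{-m}\|\mathcal A_2+\mathcal A_3\|_{\rm HS}^2$, respectively. □

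### 5.2. The minimax rate

We use the following inequality of Oliveira (2010, Lemma 1). It does not involve the dimension, so it also holds in a separable Hilbert space.

**Lemma 5.3.** *Let $Y_1,\dots,Y_J$ be independent and identically distributed vectors with $\|Y_1\|\le B$ and $\|\mathbb EY_1Y_1^H\|\le1$. For $0<t\le1$,*

$$\mathbb P\Big(\Big\|\frac1J\sum_jY_jY_j^H-\mathbb EY_1Y_1^H\Big\|>t\Big)\le4J^2e^{-cJt^2/B^2}.$$

**Theorem 5.4.** *Let $\alpha>0$, assume* (A1)–(A4), *and let $\|f\|_\alpha\le1$. With probability at least $1-CJ^{-2}$, algorithm* (5) *converges to a network that fits all $J$ training samples exactly. Moreover, uniformly in $f$,*

$$\mathcal R_J\le C\,J^{-\alpha/(\alpha+M)}.\tag{17}$$

**Proof.** The first assertion is Theorem 4.3(i). Put

$$\tilde W_j=\lambda/\Lambda_j,\qquad W_j=\min\{G_j^2,8\log J\}/\kappa(\mathbf z_j).$$

The pairs $(\mathbf z_j,W_j)$ are independent and identically distributed. Both $\mathbb E[W_j|\mathbf z_j]$ and $\mathbb E[W_j^2|\mathbf z_j]$ lie between positive constants. Multiplied by $h^m=\lambda/J$, the objective in (10) becomes

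$$\frac1J\sum_j\tilde W_j|F(\mathbf z_j)-d_j|^2+h^m\|F\|_{\mathcal H}^2.\tag{18}$$

Let $\varphi_j\in\mathcal H$ represent evaluation at $\mathbf z_j$. Define

$$T=\mathbb E[W_1\varphi_1\varphi_1^H],\qquad T_h=T+h^mI,\qquad\tilde T_h=\frac1J\sum_j\tilde W_j\varphi_j\varphi_j^H+h^mI.$$

The norm $\|T^{1/2}F\|_{\mathcal H}$ is comparable to $\|F\|_{L^2(\mu)}$. Hence the eigenvalues of $T$ are comparable to the $\mu_i$.

*Concentration.* The vectors $Y_j=W_j^{1/2}T_h^{-1/2}\varphi_j$ satisfy

$$\|Y_j\|^2\le Ch^{-m}(\log J+N_1/N)\log J\le J^{1-c}.$$

For $\alpha\le M$ the last inequality is immediate. For $\alpha>M$ it follows from $N_1/N\le C(h^{m-2\alpha}+h^{-1})\log J$, $J=h^{-2\alpha-m}$ and $2\alpha>1$.

By (9), (11) and Lemma 5.3, there are $c_0>0$ and an event $\Omega$ of probability at least $1-CJ^{-2}$ on which

$$|\tilde W_j/W_j-1|\le J^{-c_0},\qquad\tilde T_h=T_h^{1/2}(I+Z)T_h^{1/2},\qquad\|Z\|\le J^{-c_0}.\tag{19}$$

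This event depends only on the training inputs, the initial weights and the $G_j$. Conditionally on these, the noise variables are independent and centered, with variance at most one.

*Bias.* Let $\mathcal Q$ be the objective (18) with $f(\mathbf z_j)$ in place of $d_j$, and let $f_0$ be its minimizer. Since $\mathcal Q$ is quadratic and nonnegative, on $\Omega$ we have

$$c\|f_h-f_0\|_{L^2(\mu)}^2\le\|\tilde T_h^{1/2}(f_h-f_0)\|_{\mathcal H}^2=\mathcal Q(f_h)-\mathcal Q(f_0)\le\mathcal Q(f_h).$$

Using $\tilde W_j\le2W_j$ and Lemma 5.1(ii), we obtain

$$\mathbb E\big[1_\Omega\|f_0-f\|^2_{L^2(\mu)}\big]\le Ch^{2\alpha}.$$

*Variance.* We have $f_\Lambda-f_0=J^{-1}\sum_j\tilde W_j\varepsilon_j\tilde T_h^{-1}\varphi_j$. By (19),

$$\|T^{1/2}\tilde T_h^{-1}\varphi_j\|\le\|T^{1/2}T_h^{-1}\varphi_j\|+2J^{-c_0}\|T_h^{-1/2}\varphi_j\|.$$

Average first over the noise and then over $(\mathbf z_j,W_j)$. Lemma 5.2 gives

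$$\mathbb E\big[1_\Omega\|f_\Lambda-f_0\|^2_{L^2(\mu)}\big]\le\frac CJ\Big(\operatorname{tr}(T^2T_h^{-2})+J^{-2c_0}\operatorname{tr}(TT_h^{-1})\Big)\le\frac{C}{Jh^m}=Ch^{2\alpha}.$$

Finally, clipping does not increase the distance to $f(\mathbf z_0)$, and the clipped squared error is at most $9$. Theorem 4.3(ii) therefore gives $\mathcal R_J\le Ch^{2\alpha}+CJ^{-2}$, which is (17). □

**Remark 5.1.** The exponent in (17) equals $2\alpha/(2\alpha+m)$. This is the classical minimax exponent for regression in $m$ real dimensions (Stone, 1982): for uniform inputs and Gaussian noise, no estimator has a better rate over the class. The standard network is meromorphic in $\mathbf z$, and still attains this rate for non-analytic targets when $\alpha\le M$. This is possible because $\partial g/\partial s^*$ is nonzero at the poles, as used in Lemma 5.1(i).

### 5.3. Comparison with a frozen hidden layer

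By the proof of Theorem 4.3, the hidden weights move by at most $N^{-0.96}$. The polynomial rate nevertheless depends on this movement.

**Theorem 5.5.** *Assume* (A1)–(A3) *with $\lambda=0$ and $N_1=0$. Let the noise be standard circular Gaussian and independent of the inputs. Then, for every $f$ allowed by* (A1),

$$\mathcal R_J\ge c/\log J.$$

**Proof.** Write $f_\Lambda(\mathbf z_0)=\mathbf c^T\mathbf d$, where $\mathbf c$ depends only on the inputs and the initial weights. We bound $\|\mathbf c\|$ from below.

Let $\mathbf K'=(K(\mathbf z_i,\mathbf z_j)+\Lambda_j1_{i=j})_{0\le i,j\le J}$. Work on the event that $\Lambda_j\ge c\log N$ for all $j$. This event is symmetric in the $J+1$ inputs and has probability $1-o(1)$ by (8).

For $F\in\mathcal H$, put $\boldsymbol\beta=\mathbf K'^{-1}(F(\mathbf z_j))_{j=0}^J$. The Cauchy–Schwarz inequality in $\mathcal H$ gives

$$c\log N\,\|\boldsymbol\beta\|^2\le\boldsymbol\beta^H\mathbf K'\boldsymbol\beta\le\|F\|_{\mathcal H}^2.\tag{20}$$

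Suppose that $F(\mathbf z_j)$ is predicted by rule (10) from the other $J$ values of $F$. By the Schur complement formula, the error has modulus

$$|\beta_j|/(\mathbf K'^{-1})_{jj}\le K'_{jj}|\beta_j|.\tag{21}$$

Fix a large constant $C_1$. Cover $\mathbb B$ by $O(\rho^{-m})$ disjoint cubes $Q$ of side $\rho$, where $J\rho^m=C_1\log N$. For each $Q$, rescale a fixed smooth bump so that it equals one on $Q$ and is supported in the concentric cube $3Q$. Its $H^M$ norm is bounded, since $m=2M$. Removing the frequencies above $J$ changes it uniformly by $O(J^{-3})$, since $\rho\ge J^{-1/2}$. By Lemma 5.1(i), the resulting function $F_Q$ has $\|F_Q\|_{\mathcal H}\le C$.

By (8), (9) and exchangeability, there is a constant $C_2$ such that $K'_{00}\le C_2\log N$ with probability $1-o(1)$. Call an index $j$ with $\mathbf z_j\in Q$ *bad* if $K'_{jj}\le C_2\log N$ and the error (21) for $F_Q$ exceeds $1/2$. By (20), each cube contains at most $C\log N$ bad indices. By exchangeability, the index $0$ is bad with probability at most $C/C_1$.

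Let $Q$ be the cube containing $\mathbf z_0$. By Markov's inequality, $3Q$ contains at most $C_1^2\log N$ training inputs, except with probability $C/C_1$. For $C_1$ large enough, with probability at least $1/2$ we thus have

$$\frac13\le\Big|\sum_{j=1}^Jc_jF_Q(\mathbf z_j)\Big|\le C\,C_1\sqrt{\log N}\,\|\mathbf c\|.$$

Given the inputs and the weights, $f_\Lambda(\mathbf z_0)-f(\mathbf z_0)$ is complex Gaussian with variance $\|\mathbf c\|^2$. Whatever its mean, its modulus exceeds $\|\mathbf c\|/2$ with probability at least $3/4$. The theorem now follows from Theorem 4.3(ii), the bound $\log N\le p\log J$, and the inequality $|[y]-f|\ge\min\{1,|y-f|\}$. □

## 6. Conclusions

For wide, suitably initialized fully complex tanh networks with one hidden layer, Wirtinger gradient descent converges with high probability to an exact interpolant. Small movements of the poles nearest to each sample create a ridge penalty, whose size is set by the signal amplitude. With the amplitude matched to the smoothness of the target, and with additional real neurons when $\alpha>M$, the clipped prediction is minimax optimal. When the Gaussian hidden layer is frozen, the rate is at best logarithmic.

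The results are asymptotic. The required width is far above practical sizes, the tuning uses the smoothness of the target, and the training stays in a linearized regime. Convergence from arbitrary initial weights, and the role of the poles in narrow or deep networks, are not settled here.
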